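\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\Lc}{\mathcal L}
\newcommand{\Ac}{\mathcal A}
\newcommand{\Dc}{\mathcal D}
\newcommand{\Fc}{\mathcal F}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\nsv}{n_{\mathrm{sv}}}
\newcommand{\op}{\mathrm{op}}

\title{The Implicit Bias of Stochastic Steepest Descent\\ at Fixed Batch Size and Momentum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
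\maketitle

\begin{abstract}
Muon, Signum and other steepest descent methods are known to maximize the margin of their own norm. With plain mini-batch gradients, the guarantees require a momentum window longer than an epoch. We study the opposite regime, in which the batch size and momentum are fixed and data are plentiful, and find a different answer. In one-pass training on a separable distribution with a density, a single sample carries almost all of the momentum buffer once the loss is small. It follows that Schatten-$p$ steepest descent for every $p<\infty$, and Muon with any finite number of Newton--Schulz steps, converge in direction to the \emph{Frobenius} max-margin classifier whenever they drive the loss to zero. This holds almost surely, for every batch size and every momentum in $(0,1)$. With high probability it happens even when training starts at a large multiple of the spectral max-margin classifier, and with $k$ classes it can cost a factor of order $\sqrt k$ in spectral margin. Under random reshuffling of $n$ samples, the same limit holds up to an angle $O(1/n)$. For deep ReLU networks, every limit direction with positive margin satisfies the Frobenius KKT conditions in each layer. Signum and exactly orthogonalized Muon can also lose their full-batch bias, by an amount that no fixed batch size or momentum reduces to zero.
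\end{abstract}

\section{Introduction}

Optimizers such as Muon \cite{jordan} are designed as steepest descent in a non-Euclidean norm. The theory of implicit bias says that this norm also determines what is learned. On separable data, gradient descent finds the Euclidean (Frobenius) max-margin classifier \cite{soudry}, whereas full-batch steepest descent maximizes the margin of its own norm \cite{gunasekar,fan}. In particular, Muon is associated with the spectral margin.

Li, Tang and Zou \cite{ltz} asked whether this survives mini-batch sampling. With momentum $\beta$ and $m$ mini-batches per epoch, they bound the loss of margin by $2(1-\beta)m(m^2-1)R$, where $R$ bounds the $\ell_1$ norm of the inputs. Since the margin is at most $2R$, the bound is informative only if $(1-\beta)m(m^2-1)<1$. At Muon's default $\beta=0.95$, this allows two mini-batches per epoch. In practice an epoch is far longer than the momentum window, and large models often see each sample once. For this regime there has been no description of the limit on general data, and \cite{ltz} suggest that small batches may admit no unified theory.

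We give such a description. The gradient of a sample is exponentially small in its margin. As the weights grow, the margins spread apart, and the buffer comes to be dominated by one sample of nearly minimal margin. The steepest descent map is then applied to the support vectors one at a time, and the results are averaged. Full-batch training averages first and applies the map afterwards. The order matters, because the gradient of one sample has rank one and all Schatten norms agree on rank-one matrices.

Our contributions are the following.
\begin{itemize}
\item For linear classifiers trained in one pass, we prove that Schatten-$p$ descent ($p<\infty$) and Newton--Schulz Muon have exactly the implicit bias of gradient descent (Theorem~\ref{thm:main}). The batch size and the momentum $\beta\in(0,1)$ are arbitrary. The result holds on the event that the loss tends to zero, which has probability close to one from a large separating initialization.
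\item For random reshuffling, we bound the limiting angle to the Frobenius solution by a multiple of $\nsv/((1-\beta)m)$, where $\nsv$ bounds the number of support vectors (Theorem~\ref{thm:rr}). The same algorithm thus has the Schatten-$p$ bias when its memory is long, by \cite{ltz}, and the Frobenius bias when its memory is short.
\item For ReLU networks of any depth and any bounded scale-invariant update, we derive the equation that a limit direction must satisfy (Theorem~\ref{thm:deep}). For Newton--Schulz Muon it is the Frobenius KKT condition in each layer.
\item We give distributions on which Signum and exactly orthogonalized Muon miss their optimal margins by a constant independent of batch size and momentum (Proposition~\ref{prop:exact}).
\end{itemize}

\textbf{Notations.} We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_{S_p}$ for the Schatten-$p$ norm and $\|\cdot\|_\op=\|\cdot\|_{S_\infty}$. The softmax map is $\mathbb S$, the standard basis vectors are $e_c$, and $a_+=\max\{a,0\}$.

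\section{Related Work}

\textbf{Implicit Bias with Full Gradients.} Margin maximization was established for linear models in \cite{soudry,gunasekar}, and for multi-class spectral descent and Muon in \cite{fan}. For homogeneous networks, limit directions are KKT points of the corresponding margin problem \cite{lyu,tsilivis}. Gronich and Vardi \cite{gv} extend this to the full-batch flows of Muon and Signum on smooth networks, assuming convergence in direction with positive margin. Theorem~\ref{thm:deep} makes a trajectory assumption of this kind and obtains a different stationarity condition.

\textbf{Stochasticity in Margin Maximization.} SGD keeps the Euclidean bias at every batch size \cite{nacson}. Baek, Song and Yun \cite{baek} show that per-sample Adam can depart from its full-batch bias, while incremental Signum approaches its own when $\beta$ is close enough to one for the given dataset. The momentum results of \cite{ltz}, and their extension to row norms \cite{kim}, likewise need $\beta$ close to one relative to $m$. It is observed in \cite{ltz} that spectral and Frobenius descent coincide at batch size one without momentum, because the gradient has rank one. We use that observation, and show that the buffer approaches rank one by itself at every batch size.

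\textbf{Other Ways in Which Muon Loses Its Geometry.} Wu, Mansouri and Zhu \cite{wu} prove a Frobenius bias for full-batch Newton--Schulz Muon with a positive stabilization constant. That constant makes the update linear once the gradient is small, and they show that their conclusion can fail without it. Our updates have no such constant and remain normalized, so the effect here comes from sampling. Xie \cite{xie} shows that Gaussian noise linearizes Muon's mean update near an optimum. Our noise is dominated by its largest term, much as in the frozen phase of the random energy model \cite{derrida}. The resulting dynamics resemble the MinOver rule \cite{km}, which repeatedly adds the worst sample.

\section{Preliminaries}

\paragraph{Problem Setup.} Samples $\xi=(x,y)\in\R^d\times[k]$ have distribution $\Dc$ with support $K$. The model is a ReLU network without biases, with parameters $\theta=(W_1,\dots,W_L)$:
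\[
x^{(0)}=x,\qquad x^{(l)}=\mathrm{ReLU}(W_lx^{(l-1)}),\qquad z(\theta;x)=W_Lx^{(L-1)} .
\]
The case $L=1$ is the linear classifier, for which we write $\theta=W$. The loss, the margin of a sample and the margin of the model are
\[
\Lc(\theta)=\E_\Dc[-\log\mathbb S_y(z)],\qquad q(\theta;\xi)=\min_{c\ne y}(z_y-z_c),\qquad f(\theta)=\min_{\xi\in K}q(\theta;\xi).
\]
Put $g(\theta;\xi)=1-\mathbb S_y(z)$. The negative gradient of one sample's loss in layer $l$ is $g\,A_l$, where
\begin{equation}\label{eq:atom}
A_l(\theta;\xi)=\bigl(D_lW_{l+1}^\top\cdots D_{L-1}W_L^\top u\bigr)\,(x^{(l-1)})^\top,\qquad u=e_y-\pi .
\end{equation}
Here $\pi_c=\mathbb S_c(z)/g$ is a probability vector on the classes $c\neq y$, and $D_l$ is the diagonal matrix of ReLU slopes, with any value in $[0,1]$ at zero. Each $A_l$ has rank at most one, and $\ip{W_l}{A_l}=u^\top z$.

\subsection{Optimization Algorithms}

\textbf{Mini-batch Steepest Descent.} Fix a batch size $b\ge1$, a momentum $\beta\in(0,1)$ and an initial point $\theta_0$. Starting from zero buffers, each layer is updated by
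\[
M_{l,t}=\beta M_{l,t-1}+\frac{1-\beta}{b}\sum_{\xi\in\mathcal B_t}g(\theta_t;\xi)A_l(\theta_t;\xi),\qquad
W_{l,t+1}=W_{l,t}+\eta_t\Delta_{l,t},\qquad \Delta_{l,t}=\phi(M_{l,t}).
\]
The map $\phi$ is Borel, satisfies $\phi(cM)=\phi(M)$ for $c>0$, and is bounded in norm by some $B\ge1$. In \emph{one-pass training} each batch $\mathcal B_t$ consists of $b$ fresh independent samples. In \emph{random reshuffling}, $\Dc$ is uniform on $n=mb$ samples, and each epoch cuts a fresh uniform permutation into $m$ batches. We write $\lambda=\log(1/\beta)$ and $\tau_t=\sum_{s<t}\eta_s$.

\begin{definition}
The map $\phi$ is \emph{regular} if there are $H\ge1$ and $\alpha\in(0,1]$ such that
\[
\bigl\|\phi(M)-A/\|A\|\bigr\|\le H\bigl(\|M-A\|/\|A\|\bigr)^\alpha\quad\text{for all $M$ and all $A$ of rank one.}
\]
\end{definition}

Let $M=U\Sigma V^\top$ be a compact singular value decomposition. By Lemma~\ref{lem:regular}, the following maps are regular.
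\begin{itemize}
\item Schatten-$p$ steepest descent, $\phi(M)\in\arg\max_{\|\Delta\|_{S_p}\le1}\ip M\Delta$, for $1\le p<\infty$.
\item \emph{Newton--Schulz Muon}, $\phi(M)=UP(\Sigma/\|M\|)V^\top/P(1)$, for an odd polynomial $P$ with $P(1)>0$. This covers any finite number of the usual cubic or quintic steps. The factor $P(1)$ only rescales the step size.
\item Orthogonalization that discards singular values below a fixed fraction of the largest.
\end{itemize}
Signum, $\phi(M)=\operatorname{sign}(M)$, and \emph{exact Muon}, $\phi(M)=UV^\top$, are not regular.

\textbf{Assumptions.}

\begin{assumption}\label{ass:data}
We have $\|x\|\le R$ on $K$, and $f(\theta)>0$ for some $\theta$. We put $\rho=\sqrt2R$.
\end{assumption}

\begin{assumption}\label{ass:step}
The step sizes $\eta_t\in(0,1]$ are deterministic and $\tau_t\to\infty$. If $L=1$, then $\eta_t\le\lambda/(2\rho B)$ for all large $t$. If $L\ge2$, then $\eta_t\tau_t^{L-1}\to0$.
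\end{assumption}

For linear models this allows small constant steps and every vanishing, non-summable schedule. For deep models it allows $\eta_t\asymp t^{-a}$ with $1-1/L<a\le1$, the same power laws as in \cite{gv}.

\begin{assumption}\label{ass:density}
Training is one-pass, and the law of $x$ has a Lebesgue density.
\end{assumption}

For $L=1$, let $\Ac$ be the convex hull of $\{(e_y-e_c)x^\top:(x,y)\in K,\ c\ne y\}$, so that $f(W)=\min_{A\in\Ac}\ip WA$. The Frobenius max-margin is $\gamma=\max_{\|W\|\le1}f(W)$, attained at a unique point $W_F$. By the minimax theorem, $\gamma W_F$ is the point of $\Ac$ nearest to the origin. Hence
\begin{equation}\label{eq:dual}
\gamma\le\|A\|\le\rho\quad(A\in\Ac),\qquad f(W)\le\gamma\ip{W_F}W .
\end{equation}

\section{Main Results}

\subsection{Implicit Bias in One-Pass Training}

We first identify the limit for linear classifiers. The proofs are in Appendix~\ref{app:main}.

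\begin{theorem}[Frobenius Bias at Every Batch Size and Momentum]\label{thm:main}
Let $L=1$, let $\phi$ be regular, and suppose Assumptions~\ref{ass:data}--\ref{ass:density} hold.
\begin{enumerate}
\item[(i)] For every $W_0$, almost surely on the event $\{\Lc(W_t)\to0\}$,
\[
\frac{W_t}{\|W_t\|}\longrightarrow W_F\qquad\text{and}\qquad\liminf_{t\to\infty}\frac{\|W_t\|}{\tau_t}>0 .
\]
\item[(ii)] Suppose the step-size bound holds from $t=0$. For all $\sigma\in(0,\gamma)$ and $\delta>0$ there is $r_0$ such that $\Pp(\Lc(W_t)\to0)\ge1-\delta$ whenever $\|W_0\|\ge r_0$ and $f(W_0)\ge\sigma\|W_0\|$.
\end{enumerate}
\end{theorem}

The limit does not depend on $b$, on $\beta$ or on the norm. Divergence along any direction of positive margin sends the loss to zero. So part (i) also gives an unconditional statement: with probability one, the iterates diverge along no such direction other than $W_F$. Part (ii) applies when $W_0$ is a large multiple of the Schatten-$p$ max-margin classifier. With high probability the method then leaves the solution of its own norm and moves to $W_F$. The two solutions can be very different.

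\begin{proposition}\label{prop:gap}
For every even $k$ and $p\in(2,\infty]$, there is a distribution satisfying Assumptions~\ref{ass:data} and~\ref{ass:density}, with $L=1$, on which
\[
\frac{f(W_F)}{\|W_F\|_{S_p}}\le2\,(k/2)^{1/p-1/2}\max_{W\neq0}\frac{f(W)}{\|W\|_{S_p}} .
\]
\end{proposition}

This order in $k$ is the worst possible, since $\|W\|_{S_p}\le\|W\|\le k^{1/2-1/p}\|W\|_{S_p}$.

The main step towards Theorem~\ref{thm:main} is to show that one sample dominates the buffer (Lemma~\ref{lem:cond}). A union bound over pairs of samples does not suffice. The dominant sample can be arbitrarily old, and the weights depend on the trajectory. We use the spread of the margins to exclude ties created by recent samples. For old samples we use the arrival time: an old sample matters only if it is rare, and a rare sample is unlikely to arrive at one of the few steps at which it would create a tie.

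\subsection{Implicit Bias with Random Reshuffling}

We now return to the finite-data setting of \cite{ltz}. Let $\nsv$ be the largest number of samples that attain the minimum in $f(W)$, over all $W$ with $f(W)>0$. The proofs are in Appendix~\ref{app:rr}.

\begin{theorem}[Frobenius Bias for Long Epochs]\label{thm:rr}
Consider random reshuffling with $L=1$ and a regular $\phi$, under Assumptions~\ref{ass:data} and~\ref{ass:step}. Suppose $\eta_t\le1/(3m\rho B)$ for all large $t$, and
\[
\vartheta:=\frac H\alpha\Bigl(\frac{12\rho}{\gamma}\Bigr)^{1+\alpha}\frac{\nsv}{(1-\beta)m}<1 .
\]
Then, almost surely on the event $\{\Lc(W_t)\to0\}$,
\[
\liminf_{t\to\infty}\frac{f(W_t)}{\|W_t\|}\ge\gamma\sqrt{1-\vartheta^2},\qquad \limsup_{t\to\infty}\,\sin\angle(W_t,W_F)\le\vartheta .
\]
If $\eta_t\le1/(3m\rho B)$ from $t=0$, the conclusion of Theorem~\ref{thm:main}(ii) holds as well.
\end{theorem}

Suppose the $n$ samples are drawn independently from a distribution as in Theorem~\ref{thm:main}. Then $\nsv\le(k-1)d$ almost surely, and the empirical max-margin is at least that of the distribution. At fixed $b$ and $\beta$, the limiting angle is therefore $O(1/n)$ and the Frobenius margin gap is $O(1/n^2)$. On the same data, variance-reduced Schatten-$p$ descent maximizes the Schatten-$p$ margin for every $n$ \cite{ltz}. On large datasets, fixed momentum is thus no substitute for variance reduction.

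\subsection{Implicit Bias in Deep ReLU Networks}

A \emph{support gradient} of $\bar\theta$ is a tuple $(A_1,\dots,A_L)$ of the form \eqref{eq:atom} at $\bar\theta$, where $(x,y)\in K$, the slopes are admissible, and $\pi$ is any probability vector on the classes $c\neq y$ with $u^\top z(\bar\theta;x)=f(\bar\theta)$. It involves only samples and classes of minimal margin. Let $\bar\phi(A)$ be the set of all limits of $\phi(M_i)$ along sequences $M_i\to A$. The proof of the next theorem is in Appendix~\ref{app:deep}.

\begin{theorem}[Limit Directions for General Updates]\label{thm:deep}
Suppose Assumptions~\ref{ass:data}--\ref{ass:density} hold. Almost surely on the event that $\|\theta_t\|\to\infty$ and $\theta_t/\|\theta_t\|\to\bar\theta$ with $f(\bar\theta)>0$, there are $c\ge0$, finitely many support gradients $A^i$ of $\bar\theta$, and probability weights $\mu_i$ such that
\begin{equation}\label{eq:fixed}
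c\,\bar W_l\in\sum_i\mu_i\,\bar\phi(A^i_l)\qquad(l=1,\dots,L).
\end{equation}
If $\phi$ is regular, then $c>0$ and $c\,\bar W_l=\sum_i\mu_iA^i_l/\|A_l^i\|$. Hence each $\bar W_l$ satisfies the KKT conditions, with the derivatives \eqref{eq:atom}, of
\[
\min_{W_l}\|W_l\|^2\quad\text{subject to}\quad f(\bar W_1,\dots,W_l,\dots,\bar W_L)\ge f(\bar\theta).
\]
In particular, $\bar W_L$ is the Frobenius max-margin classifier, up to scale, on the limiting features.
\end{theorem}

The full-batch KKT condition of \cite{tsilivis,gv} makes $\bar W_l$ a steepest direction for the average $\sum_i\mu_iA^i_l$. In \eqref{eq:fixed}, it is an average of steepest directions. This exchange is common to all methods considered here. The multipliers $\mu_i/\|A^i_l\|$ depend on the layer, so we do not claim joint KKT conditions across layers.

\subsection{Signum and Exact Orthogonalization}

The two irregular maps are not covered by Theorem~\ref{thm:main}. They do not escape the loss of the full-batch bias either. The proof is in Appendix~\ref{app:exact}.

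\begin{proposition}\label{prop:exact}
Let $L=1$. Consider Signum with $\|\cdot\|_\diamond$ the entrywise max-norm, or exact Muon with $\|\cdot\|_\diamond$ the spectral norm. In each case there are a distribution satisfying Assumptions~\ref{ass:data} and~\ref{ass:density}, with $d=3$, and a constant $c_0>0$ with the following property. For every $b$, every $\beta\in(0,1)$ and all step sizes satisfying Assumption~\ref{ass:step}, almost surely on $\{\Lc(W_t)\to0\}$,
\[
\liminf_{t\to\infty}\frac{f(W_t)}{\|W_t\|_\diamond}\le\max_{W\ne0}\frac{f(W)}{\|W\|_\diamond}-c_0 .
\]
\end{proposition}

\section{Conclusions and Limitations}

At fixed batch size and momentum, stochastic steepest descent on plentiful data eventually processes its support vectors one at a time. For Schatten norms with $p<\infty$ and for Newton--Schulz Muon, this removes the norm from the limit and leaves the Frobenius margin.

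\textbf{Limitations.} We prove that the loss vanishes only for linear models with a large separating initialization. From other initializations it is a hypothesis, and for deep networks we assume convergence in direction. The results are asymptotic, and with a large batch the full-batch bias may persist for a long time. We do not identify the limit of exact Muon. The Frobenius conclusion uses the rank-one gradients of fully connected layers, so it does not cover weight sharing. The case $\beta=0$ is not treated.

\appendix

\section{Technical Lemmas}

Let $\Fc_t$ be generated by the batches up to time $t$, and let it be trivial for $t<0$.

\subsection{Properties of the Update Map and the Loss}

\begin{lemma}\label{lem:regular}
The three families of maps listed in Section 3.1 are regular.
\end{lemma}
\begin{proof}
By scale invariance and boundedness, we may assume that $\|A\|=1$ and that $\eps=\|M-A\|$ is small. Write $M=\sum_i\sigma_iu_iv_i^\top$. Then $|\sigma_1-1|\le\eps$, and $\|M-\sigma_1u_1v_1^\top\|\le\eps$ by the Eckart--Young theorem. Hence $\sigma_i\le\eps$ for $i\ge2$, and $\|u_1v_1^\top-A\|\le3\eps$. Each map has the form $\sum_ic_iu_iv_i^\top$ with $c_1=1+O(\eps)$ and $c_i=O(\eps^\alpha)$ for $i\ge2$. For $1<p<\infty$ we have $c_i=\sigma_i^{1/(p-1)}/(\sum_j\sigma_j^{p/(p-1)})^{1/p}$ and $\alpha=\min\{1,1/(p-1)\}$. In the other cases $\alpha=1$.
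\end{proof}

The function $g$ is the per-sample version of the proxy function of \cite{fan,ltz}. With $Q=\sum_{c\ne y}e^{-(z_y-z_c)}$ we have $g=Q/(1+Q)$ and $e^{-q}\le Q\le ke^{-q}$. Also, $u^\top z$ equals the entropy of $\pi$ minus $\log Q$. Therefore
\begin{equation}\label{eq:soft}
q-\log k\le-\log g\le q_++\log2,\qquad q\le u^\top z\le q+\log k,\qquad \E_\Dc\, g\le\Lc\le ke^{-f}.
\end{equation}
If every $z_y-z_c$ changes by at most $h$, then so does $\log g$.

\begin{lemma}[Anti-concentration]\label{lem:anti}
Under Assumptions~\ref{ass:data} and~\ref{ass:density}, for every $\delta>0$ there is $\Lc_0>0$ such that $\Lc(\theta)\le\Lc_0$ implies $\sup_h\Pp_\Dc(-\log g(\theta;\xi)\in[h,h+1])\le\delta$.
\end{lemma}
\begin{proof}
For $h\ge2$, the event forces $q\in[h-1,h+1+\log k]$ by \eqref{eq:soft}. For each label, $q$ is positively homogeneous of degree one in $x$. Integrating along rays, the corresponding set of inputs occupies a fraction at most $1-\bigl(\frac{h-1}{h+1+\log k}\bigr)^d$ of the ball of radius $R$. By absolute continuity there is $h_0$, independent of $\theta$, such that the probability is at most $\delta$ for $h\ge h_0$. For $h<h_0$ it is at most $e^{h_0+1}\Lc(\theta)$ by Markov's inequality.
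\end{proof}

\subsection{Lemmas for the Momentum Buffer}

For a nonnegative sequence $Y$, put $Y^*=\sup_T(1+\tau_T)^{-1}\sum_{t<T}\eta_tY_t$.

\begin{lemma}[Maximal Inequality]\label{lem:max}
Let $Y_t\in[0,1]$ be $\Fc_t$-measurable, and suppose $\E[Y_t\mid\Fc_{t-\ell}]\le\mu\le1$ for all $t$, where $\ell\ge1$. Then $\E Y^*\le C\mu\log(2\ell/\mu)$ for an absolute constant $C$.
\end{lemma}
\begin{proof}
Let $T_j$ be the first $T$ with $1+\tau_T\ge2^j$, so that $\tau_{T_j}\le2^j$. Put $V_j=2^{-j}\sum_{t<T_j}\eta_tY_t$. Then $Y^*\le2\sup_{j\ge1}V_j$ and $\E V_j\le\mu$. The variables $Y_t-\E[Y_t\mid\Fc_{t-\ell}]$ are orthogonal at lags of $\ell$ or more. Their $\eta$-weighted sum over $t<T_j$ thus has second moment at most $2\ell\,2^j$, which gives $\E(V_j-\mu)_+\le\sqrt{2\ell\,2^{-j}}$. Hence $\E Y^*\le2\mu+2\sum_{j\ge1}\min\{\mu,\sqrt{2\ell\,2^{-j}}\}$, and the claim follows.
\end{proof}

For one-pass training, define
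\[
a_t(\xi)=\lambda t+\log g(\theta_t;\xi)+(L-1)\log(1+\|\theta_t\|).
\]
In one step, $z_y-z_c$ changes by at most $\rho B\eta_t$ if $L=1$, and by $O(\eta_t(1+\tau_t)^{L-1})$ in general. By Assumption~\ref{ass:step} there is a deterministic $t_0$ such that
\begin{equation}\label{eq:drift}
\lambda/2\le a_{t+1}(\xi)-a_t(\xi)\le2\lambda\qquad(t\ge t_0,\ \xi\in K).
\end{equation}
For $L=1$ we choose $t_0$ so that the step-size bound holds from $t_0$ on.

List the samples $\xi_j$ in order of arrival, and let $t(j)$ be the step at which $\xi_j$ is drawn. Its \emph{weight} is $w_j=\exp a_{t(j)}(\xi_j)$. Put $S_t=\sum_{t(j)\le t}w_j$. The tuple of buffers at time $t$ is a positive multiple of
\begin{equation}\label{eq:buffer}
\widehat M_t=\sum_{t(j)\le t}\frac{w_j}{S_t}\widehat A_j,\qquad \widehat A_j=\frac{A(\theta_{t(j)};\xi_j)}{(1+\|\theta_{t(j)}\|)^{L-1}},
\end{equation}
and the $\widehat A_j$ are uniformly bounded. The \emph{leader} at time $t$ is a sample of largest weight so far, and its \emph{share} is $w_j/S_t$.

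By \eqref{eq:drift}, $w_j\to\infty$. So the samples drawn before $t_0$ contribute $o(1)$ to \eqref{eq:buffer}. If $t_0>0$, we condition on these samples, leave them out of $S_t$, and apply the next lemma with time counted from $t_0$.

A set of samples is an \emph{$\eps$-net} if every $(x,y)\in K$ is within distance $\eps$ of one of them with the same label.

\begin{lemma}[One Sample Dominates]\label{lem:cond}
Suppose Assumptions~\ref{ass:data}--\ref{ass:density} hold and $t_0=0$. For every $\eps\in(0,1)$ there are $\ell$ and $\Lc_0>0$, depending only on $\eps,b,\beta,k$ and $\Dc$, with the following property. Call $t$ \emph{late} if $t\ge\ell$ and $\Lc(\theta_s)\le\Lc_0$ for $t-\ell<s\le t$. Call a late step \emph{good} if the leader has share at least $1-\eps$ and the last $\ell$ batches form an $\eps$-net, and \emph{bad} otherwise. Then
\[
Z_\eps:=\sup_T\frac1{1+\tau_T}\sum_{t<T}\eta_t\one\{t\text{ is bad}\}\qquad\text{satisfies}\qquad\E Z_\eps\le\eps .
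\]
\end{lemma}
\begin{proof}
Put $I_t=S_t^{-2}\sum_{i<j,\,t(j)\le t}w_iw_j$. The leader's share is at least $\sum_j(w_j/S_t)^2=1-2I_t$. We split $I_t$ according to the age $t-t(j)$ of the later sample of each pair. We use
\begin{equation}\label{eq:psi}
\frac{wS}{(w+S)^2}\le\psi(w,S):=e^{-|\log w-\log S|},
\end{equation}
with $\psi=0$ if an argument is zero.

\textbf{Step 1 (Old samples).} For a power of two $N$, let $Y_t^N$ be the part of $I_t$ with ages in $[8N,16N)$. We claim that
\begin{equation}\label{eq:old}
\E[Y_t^N\mid\Fc_{t-16N}]\le C_{b,\beta}\,N^{-1/2}.
\end{equation}
Cut these ages into eight blocks of $N$ steps, and discard negative times. Consider a nonempty block $J$ with first step $s$, so that $t-16N<s\le t-8N$. Condition on $\Fc_{s-1}$, which fixes the function $a_s$. Choose a quantile $h$ with
\[
\Pp_\Dc(a_s>h)\le N^{-3/4}/b\le\Pp_\Dc(a_s\ge h).
\]
Call a sample of $J$ \emph{rare} if $a_s(\xi)>h$, and \emph{common} otherwise.

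By \eqref{eq:drift}, a common sample has weight at most $e^{h+2\lambda N}$. Except with probability $\exp(-N^{1/4})$, a sample with $a_s(\xi)\ge h$ is drawn during $[s+6N,s+7N)$. That sample has weight at least $e^{h+3\lambda N}$ and is counted in $S_t$. So the pairs containing a common sample of $J$ contribute at most $bNe^{-\lambda N}+\exp(-N^{1/4})$ to $I_t$ in expectation.

For a sample $j$ of $J$, let $S'_j$ be the total weight of the samples before $J$ and of the rare samples of $J$ preceding $j$. By \eqref{eq:psi}, the remaining pairs whose later sample lies in $J$ contribute at most $\sum_{t(j)\in J}\one\{\xi_j\text{ rare}\}\psi(w_j,S'_j)$. The sample $\xi_j$ is independent of the earlier samples, which determine $a_{t(j)}$ and $S_j'$. The expectation of this sum therefore equals
\[
\E\int_{\{a_s>h\}}\ \sum_{t(j)\in J}\psi\bigl(e^{a_{t(j)}(\xi)},S'_j\bigr)\,\Dc(d\xi).
\]
Let $X$ be the number of rare samples in $J$, so that $\E X\le N^{1/4}$. The sequence $S'_j$ takes at most $1+X$ values. Fix $\xi$ and one such value. The numbers $a_{t'}(\xi)$, $t'\in J$, are spaced at least $\lambda/2$ apart, so the corresponding terms sum to at most $2b/(1-\sqrt\beta)$. The display is thus at most
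\[
\frac{N^{-3/4}}b\cdot\frac{2b}{1-\sqrt\beta}\,(1+N^{1/4})\le\frac{4N^{-1/2}}{1-\sqrt\beta}.
\]
Summing over the blocks proves \eqref{eq:old}. By Lemma~\ref{lem:max}, $\E(Y^N)^*=O(N^{-1/2}\log(2N))$, which is summable over powers of two.

\textbf{Step 2 (Recent samples).} Let $\ell\ge8$ be a power of two. By \eqref{eq:psi}, at a late step the part of $I_t$ with ages below $\ell$ is at most
\[
Y_t^{\rm new}=\min\Bigl\{1,\sum_{t-\ell<t(j)\le t}\one\{\Lc(\theta_{t(j)})\le\Lc_0\}\,\psi\Bigl(w_j,\sum_{i<j}w_i\Bigr)\Bigr\}.
\]
Take $\Lc_0$ from Lemma~\ref{lem:anti} for a given $\delta$. Given the earlier samples, each summand has expectation at most $2\delta\sum_{i\ge0}e^{-i}\le4\delta$. Hence $\E[Y_t^{\rm new}\mid\Fc_{t-\ell}]\le4b\ell\delta$.

\textbf{Step 3 (The net).} Cover $K$ by finitely many labelled balls of radius $\eps/2$ centred in $K$. Each has positive probability, and a set of samples meeting all of them is an $\eps$-net. Let $Y_t^{\rm net}$ indicate that $t\ge\ell$ and the last $\ell$ batches miss one of the balls. Then $\E[Y_t^{\rm net}\mid\Fc_{t-\ell}]$ is exponentially small in $\ell$.

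\textbf{Conclusion.} We have
\[
Z_\eps\le\frac2\eps\Bigl((Y^{\rm new})^*+\sum_{N\ge\ell/8}(Y^N)^*\Bigr)+(Y^{\rm net})^*,
\]
where $N$ runs over powers of two. Apply Lemma~\ref{lem:max}, choosing first $\ell$ large and then $\delta$ small.
\end{proof}

We record three consequences.

First, $Z_\eps\to0$ almost surely along $\eps=2^{-i}$, since the expectations are summable. Limits $\eps\to0$ below are taken along this sequence. On $\{\Lc(\theta_t)\to0\}$ all large $t$ are late. So the steps that are not good have upper $\eta$-weighted density at most $Z_\eps$.

Second, the proof is unchanged if all weights outside a fixed set of positive probability are set to zero. One only takes $\ell$ large enough for the quantiles $h$ to be finite.

Third, suppose the leader $\xi^\star$ at time $t$ was drawn at time $s$, and $\xi'$ belongs to the last $\ell$ batches. Comparing their weights and using \eqref{eq:drift} gives
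\begin{equation}\label{eq:leader}
a_t(\xi^\star)\ge a_s(\xi^\star)\ge a_t(\xi')-2\lambda\ell .
\end{equation}

\subsection{A Lemma for Margin Growth}

\begin{lemma}\label{lem:cone}
Let $L=1$, $0<\sigma<\gamma$, $\kappa=\sqrt{\gamma^2-\sigma^2}$ and $\mathcal C=\{W:f(W)\ge\sigma\|W\|\}$. For $t_1\le t<T$, let $A_t\in\Ac$ and put $E_t=\|\Delta_t-A_t/\|A_t\|\|$. Suppose that for some $h\ge0$,
\[
\ip{W_t}{A_t}\le f(W_t)+h\quad(t_1\le t<T),\qquad \sum_{t=s}^{T-1}\eta_t\Bigl(E_t-\frac\kappa{4\rho}\Bigr)\le h\quad(t_1\le s<T).
\]
Then, for a constant $C=C(\sigma,\gamma,\rho,B)$,
\begin{align}
f(W_T)&\ge\sigma\|W_T\|-2\rho\dist(W_{t_1},\mathcal C)-C(1+h),\label{eq:c1}\\
\|W_T\|&\ge\ip{W_F}{W_{t_1}}+\frac{3\gamma}{4\rho}(\tau_T-\tau_{t_1})-h.\label{eq:c2}
\end{align}
Moreover, there is $\eps_0=\eps_0(\sigma,\gamma,\rho,B)>0$ such that, if $t_1=0$, $W_0\in\mathcal C$, $r=\|W_0\|$ and $1+h\le\eps_0(r+\tau_T)$, then
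\begin{equation}\label{eq:c3}
f(W_T)\ge\frac{\sigma^2}{2\rho}(r+\tau_T).
\end{equation}
\end{lemma}
\begin{proof}
The set $\{A+\sigma U:A\in\Ac,\ \|U\|\le1\}$ is compact and convex, and it avoids the origin. It generates a closed convex cone whose dual cone is $\mathcal C$. Let $W\notin\mathcal C$, and let $P$ be its projection onto $\mathcal C$. By Moreau's decomposition, $P-W$ is a positive multiple of some $A+\sigma U$, and $\ip P{A+\sigma U}=0$. Hence $\ip PA\le\sigma\|P\|\le f(P)$. The component of $A$ orthogonal to $A+\sigma U$ has norm at most $\sigma$, and $\ip A{A+\sigma U}>0$. So $\ip{P-W}A\ge\kappa\|P-W\|$. Together these give
\[
f(W)\le\ip WA\le f(P)-\kappa\dist(W,\mathcal C).
\]

Put $d_t=\dist(W_t,\mathcal C)$, and let $P_t$ be the projection of $W_t$. If $d_t\ge2(h+\rho)/\kappa$, then $\ip{W_t-P_t}{A_t}\le f(W_t)+h-f(P_t)\le-\kappa d_t/2$. Therefore
\[
d_{t+1}\le\sqrt{d_t^2-\eta_t\kappa d_t/\rho+\eta_t^2}+\eta_tE_t\le d_t+\eta_t\Bigl(E_t-\frac\kappa{4\rho}\Bigr).
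\]
Otherwise $d_{t+1}\le2(h+\rho)/\kappa+B$. Summing from the last step of the second kind, or from $t_1$ if there is none, gives $d_T\le d_{t_1}+2(h+\rho)/\kappa+B+h$. Since $f$ is $\rho$-Lipschitz, $f(W_T)\ge\sigma\|W_T\|-2\rho d_T$. This proves \eqref{eq:c1}.

Next, $\ip{W_F}{\Delta_t}\ge\gamma/\rho-E_t$. Summing and using $\kappa\le\gamma$ proves \eqref{eq:c2}. If $W_0\in\mathcal C$, then $\ip{W_F}{W_0}\ge\sigma r/\rho$ by \eqref{eq:dual}. So \eqref{eq:c1} and \eqref{eq:c2} give $f(W_T)\ge\frac{3\sigma^2}{4\rho}(r+\tau_T)-(C+\sigma)(1+h)$, which implies \eqref{eq:c3}.
\end{proof}

\section{Proof in Section 4.1}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $\sigma\in(0,\gamma)$. Take $\eps$ so small that $H(3\rho\eps/\gamma)^\alpha\le\kappa/(4\rho)$, and apply Lemma~\ref{lem:cond}.

By compactness, all labelled $\eps$-balls centred in $K$ have probability at least some $\nu>0$. If $f(W)<-\sqrt2\eps\|W\|$, one such ball is entirely misclassified, so $\Lc(W)\ge\nu\log2$. Decreasing $\Lc_0$, which only removes bad steps, we may assume that $f(W_t)\ge-\sqrt2\eps\|W_t\|$ at every late step.

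At a good step $t$, let the leader $\xi^\star$ have been drawn at time $s$, and put $A_t=A(W_s;\xi^\star)$. This is a rank-one element of $\Ac$. By \eqref{eq:buffer}, $\|\widehat M_t-A_t\|\le3\rho\eps$; if $t_0>0$, this holds once $t$ is large. Regularity gives $E_t\le\kappa/(4\rho)$.

The net contains a sample $\xi'$ with $q(W_t;\xi')_+\le f(W_t)+\sqrt2\eps\|W_t\|$. By the step-size bound, \eqref{eq:soft} and \eqref{eq:leader},
\begin{align*}
\ip{W_t}{A_t}&\le\ip{W_s}{A_t}+\lambda(t-s)\le-\log g(W_s;\xi^\star)+\lambda(t-s)+2\log k\\
&\le-\log g(W_t;\xi')+2\lambda\ell+2\log k\le f(W_t)+2\eps\|W_t\|+C_\eps,
\end{align*}
where $C_\eps=2\lambda\ell+\log(2k^2)$.

At every other step, let $A_t$ minimize $\ip{W_t}{\cdot}$ over $\Ac$, and use $E_t\le B+1$. The hypotheses of Lemma~\ref{lem:cone} then hold with
\begin{equation}\label{eq:h}
h=2\eps(\|W_0\|+B\tau_T)+C_\eps+(B+1)\bigl[Z_\eps(1+\tau_T)+\#\{t\in[t_1,T):t\text{ is not late}\}\bigr].
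\end{equation}

\textbf{Part (i).} On $\{\Lc(W_t)\to0\}$, choose $t_1$ so large that all later steps are late. Then $\limsup_Th/\tau_T\le2B\eps+(B+1)Z_\eps$, and this tends to zero almost surely as $\eps\to0$. By \eqref{eq:c2}, $\liminf\|W_T\|/\tau_T\ge3\gamma/(4\rho)$. By \eqref{eq:c1}, $\liminf f(W_T)/\|W_T\|\ge\sigma$. Let $\sigma\uparrow\gamma$. Then \eqref{eq:dual} gives $\ip{W_F}{W_T}/\|W_T\|\to1$.

\textbf{Part (ii).} Here $t_0=t_1=0$. Take $\eps$ so small that, in addition, $\sqrt\eps\le\delta$ and $2B\eps+(B+1)\sqrt\eps\le\eps_0/2$. By Markov's inequality, $Z_\eps\le\sqrt\eps$ with probability at least $1-\delta$. Choose $r_0\ge1$ with
\[
1+C_\eps+(B+1)\ell\le\eps_0r_0/2,\qquad k\exp\bigl(-\sigma^2r_0/(2\rho)\bigr)\le\Lc_0 .
\]
On the event $Z_\eps\le\sqrt\eps$ we prove \eqref{eq:c3} by induction on $T$. It holds at $T=0$. If it holds at all times before $T$, then every $t\in[\ell,T)$ is late by \eqref{eq:soft}. So \eqref{eq:h} gives $1+h\le\eps_0(r+\tau_T)$, and Lemma~\ref{lem:cone} gives \eqref{eq:c3} at $T$. Hence $f(W_T)\to\infty$ and $\Lc(W_T)\to0$.
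\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gap}]
Let $k=2r$, and let $v_0,\dots,v_r,v_1',\dots,v_r'$ be orthonormal. Index the classes by $(j,\pm)$ for $j\in[r]$. Give class $(j,\pm)$ the single input $\pm(v_0+v_j)+\Lambda v'_j$. Let $\widehat W$ be the matrix of least Frobenius norm with $f\ge1$.

Adding the two constraints between $(j,+)$ and $(j,-)$ shows that the rows of $\widehat W$ satisfy $\ip{w_{j,+}-w_{j,-}}{v_0+v_j}\ge1$. The least-norm matrix $V$ under these inequalities alone has rows $\pm(v_0+v_j)/4$. Adding $2v'_j/\Lambda$ to the rows $(j,\pm)$ of $V$ gives a matrix with $f\ge1$. Hence $\|\widehat W-V\|^2\le\|\widehat W\|^2-\|V\|^2\to0$ as $\Lambda\to\infty$. Also $\|V\|_{S_p}\ge\|V\|_\op=\sqrt{(r+1)/8}$.

The matrix with rows $\pm v_j/2+2v_j'/\Lambda$ also has $f\ge1$, and its Schatten-$p$ norm tends to $r^{1/p}/\sqrt2$. The ratio of the two normalized margins is therefore at most $2r^{1/p}/\sqrt{r+1}+o(1)$. For large $\Lambda$ this is strictly less than $2r^{1/p-1/2}$.

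Finally, replace each input by the uniform law on a small ball around it. This changes $f$ by a uniformly small amount on bounded sets. Since the Frobenius maximizer is unique, the strict inequality persists.
\end{proof}

\section{Proof in Section 4.2}\label{app:rr}

\begin{proof}[Proof of Theorem~\ref{thm:rr}]
From $\vartheta<1$ we get $(1-\beta)m\ge12\nsv$. In particular $\nsv\le n/2$. Once the step-size bound holds, margins and $\log g$ change by at most $1/(3m)\le\lambda/2$ per step. The gradients from before that time contribute $O(\beta^t)$ to the buffer, whereas the largest weight $\omega_i$ defined below is at least a constant times $\beta^{t/2}$. They add a deterministic $o(1)$ to $E_t$, which is absorbed by the slack in \eqref{eq:mean}. We omit them.

\textbf{Step 1 (Few samples compete).} There is $\zeta>0$ such that, whenever $f(W)>0$, at most $\nsv$ samples have $q(W;\xi_i)\le(1+\zeta)f(W)$. To see this, choose $\nsv+1$ samples and one wrong class for each. The sum of these $\nsv+1$ margins attains its minimum over the polyhedron $\{f\ge1\}$. This minimum exceeds $\nsv+1$ by the definition of $\nsv$, and there are finitely many choices.

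\textbf{Step 2 (The buffer).} Fix $t\ge2m$, and let $\bar t$ be the first step of the previous epoch. Let $t_i\in[\bar t,t]$ be the last visit to sample $i$, and put $v_i=\beta^{t-t_i}g(W_{\bar t};\xi_i)$. The buffer is a positive multiple of $\sum_i\omega_i\bar A_i$. Here $\omega_i=\sum_s\beta^{t-s}g(W_s;\xi_i)$ is summed over the visits $s\le t$ to sample $i$, and $\bar A_i\in\Ac$ is the corresponding average of the $A(W_s;\xi_i)$. Each $\bar A_i$ has rank one, because all its terms have the right factor $x_i^\top$.

The term of a visit $s$ is at most $\beta^{(t_i-s)/2}$ times that of the last visit. There is one visit per epoch, so $\omega_i$ is at most $1+\sum_{j\ge0}\beta^{jm/2}\le3$ times its last term. Over $2m$ steps, $g$ changes by a factor of at most $2$. Thus $v_i/2\le\omega_i\le6v_i$. Let $i^\star$ maximize $v_i$, and put $A_t=\bar A_{i^\star}$. Regularity gives
\[
E_t\le H(12\rho/\gamma)^\alpha\sum_{i\ne i^\star}(v_i/v_{i^\star})^\alpha .
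\]
By \eqref{eq:soft}, $\ip{W_t}{A(W_s;\xi_i)}\le q(W_t;\xi_i)+\log k+\lambda(t-s)$, and the mean of $t-s$ in $\bar A_i$ is bounded by a constant. Also $g(W_{\bar t};\xi_{i^\star})\ge\beta^{2m}\max_ig(W_{\bar t};\xi_i)$. So if $f(W_{\bar t})>0$, then
\begin{equation}\label{eq:rrexcess}
\ip{W_t}{A_t}\le f(W_t)+C_1,\qquad C_1=C_1(m,\beta,k).
\end{equation}

\textbf{Step 3 (The mean error).} Condition on $\Fc_{\bar t-1}$. Suppose $f(W_{\bar t})\ge F$ for a large constant $F$, and let $S$ be the set of at most $\nsv$ samples given by Step 1 at $W_{\bar t}$. For $i\notin S$, \eqref{eq:soft} gives $v_i/v_{i^\star}\le2k\beta^{-2m}e^{-\zeta F}$. For large $F$, these samples contribute arbitrarily little and $i^\star\in S$.

Fix $i\in S$, and condition also on the positions of the other samples of $S$ in the two epochs. This fixes $V=\max_{j\in S\setminus\{i\}}v_j$. Each value of $t_i$ has probability at most $b/(n-\nsv+1)\le2/m$. The possible values of $v_i$ form a geometric progression with ratio $\beta$. If $i\ne i^\star$, then $v_i\le V=v_{i^\star}$. Hence
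\[
\E\bigl[\one\{i\ne i^\star\}(v_i/v_{i^\star})^\alpha\bigr]\le\frac2{m(1-\beta^\alpha)}\le\frac2{\alpha(1-\beta)m}.
\]
Put $X_t=E_t\one\{f(W_{\bar t})\ge F\}$. For $F$ large enough, and since $\bar t-1\ge t-2m$,
\begin{equation}\label{eq:mean}
\E[X_t\mid\Fc_{t-2m}]\le H\Bigl(\frac{12\rho}\gamma\Bigr)^\alpha\frac{3\nsv}{\alpha(1-\beta)m}=\frac{\vartheta\gamma}{4\rho}.
\end{equation}

\textbf{Step 4 (Conclusion).} Put $N_T=\sum_{2m\le t<T}\eta_t(X_t-\E[X_t\mid\Fc_{t-2m}])$. This is a sum of $2m$ martingales with increments at most $(B+1)\eta_t$. Since $\sum_t\eta_t^2/(r+\tau_{t+1})^2\le1/r$, the H\'ajek--R\'enyi inequality gives
\begin{equation}\label{eq:hr}
\Pp\Bigl(\sup_T\frac{|N_T|}{r+\tau_T}>\eps\Bigr)\le\frac{C_{m,B}}{\eps^2r}\qquad(r,\eps>0).
\end{equation}
In particular, $N_T=o(\tau_T)$ almost surely.

Let $0<\sigma\le\gamma\sqrt{1-\vartheta^2}$, so that $\kappa\ge\vartheta\gamma$. For $t<2m$, let $A_t$ minimize $\ip{W_t}\cdot$ over $\Ac$. By \eqref{eq:rrexcess} and \eqref{eq:mean}, Lemma~\ref{lem:cone} applies on any time interval on which $f(W_{\bar t})\ge F$, with
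\[
h=C_1+2m(B+1)+2\max_{t\le T}|N_t| .
\]
On $\{\Lc(W_t)\to0\}$ we have $f(W_t)\to\infty$, because the dataset is finite. Since $h=o(\tau_T)$, \eqref{eq:c1} and \eqref{eq:c2} give the margin bound, and \eqref{eq:dual} gives the angle bound.

For the last claim, decrease $\sigma$ if necessary and use \eqref{eq:hr} with $\eps=\eps_0/4$ and $r=\|W_0\|$. If $r$ is large, then with probability at least $1-\delta$ we have $1+h\le\eps_0(r+\tau_T)$ for all $T$. If also $\sigma^2r/(2\rho)\ge F$, then \eqref{eq:c3} follows for all $T$ by induction.
\end{proof}

We also justify the bound $\nsv\le(k-1)d$ for independent inputs with a density. Suppose that $(k-1)d+1$ samples have margin exactly one, against classes $c_i$, under some $W$. Then
\[
\ip W{(e_{y_i}-e_{c_i})x_i^\top/\|x_i\|}=1/\|x_i\|\quad\text{for each of them.}
\]
The matrices on the left lie in a space of dimension $(k-1)d$. Given the labels and the directions $x_i/\|x_i\|$, the vector $(1/\|x_i\|)_i$ must therefore lie in a proper subspace. It has a conditional density, so this has probability zero. There are finitely many choices of samples and classes.

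\section{Proof in Section 4.3}\label{app:deep}

\begin{proof}[Proof of Theorem~\ref{thm:deep}]
On the stated event $f(\theta_t)\to\infty$, so $\Lc(\theta_t)\to0$. Let $\mathcal U$ be the set of tuples $(U_1,\dots,U_L)$ such that $U_l\in\bar\phi(A_l)$ for all $l$, for some support gradient $A$ of $\bar\theta$. The support gradients form a compact set and $\bar\phi$ has a closed graph, so $\mathcal U$ is compact.

We claim that for every $\eps'>0$ and all sufficiently small $\eps$, we have $\dist(\Delta_t,\mathcal U)\le\eps'$ at all sufficiently large good steps. Otherwise there are $\eps_i\to0$ and steps $t_i\to\infty$, good for $\eps_i$, with $\dist(\Delta_{t_i},\mathcal U)>\eps'$. We can choose $t_i$ so large that $\ell(\eps_i)/\|\theta_{t_i}\|^L\to0$.

Let $\xi_i^\star$ be the leader at $t_i$, drawn at time $s_i$. Since the weights tend to infinity, $s_i\to\infty$. Pass to a subsequence along which $\xi_i^\star$, the vector $u$ and the slopes used at time $s_i$, and $\Delta_{t_i}$ all converge. Write $\xi=(x,y)$ and $u$ for the first two limits. The limiting slopes are admissible for $(\bar\theta,x)$. By \eqref{eq:buffer} and homogeneity, $\widehat M_{t_i}$ converges to the corresponding tuple $A$ of the form \eqref{eq:atom} at $\bar\theta$.

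The nets contain samples $\xi_i'$ that converge to a minimizer of $q(\bar\theta;\cdot)$ on $K$. By \eqref{eq:leader} and \eqref{eq:soft},
\[
q(\theta_{t_i};\xi^\star_i)\le q(\theta_{t_i};\xi'_i)_++2\lambda\ell(\eps_i)+\log(2k).
\]
Dividing by $\|\theta_{t_i}\|^L$ gives $q(\bar\theta;\xi)=f(\bar\theta)$. Dividing the middle relation of \eqref{eq:soft} at time $s_i$ by $\|\theta_{s_i}\|^L$ gives $u^\top z(\bar\theta;x)=q(\bar\theta;\xi)$. So $A$ is a support gradient and $\lim\Delta_{t_i}\in\mathcal U$. This contradiction proves the claim.

The updates are bounded, and the steps that are not good have upper density at most $Z_\eps\to0$. Hence $\dist(\theta_T/\tau_T,\operatorname{conv}\mathcal U)\to0$. Along a subsequence $\|\theta_T\|/\tau_T\to c$, and then $c\,\bar\theta\in\operatorname{conv}\mathcal U$. This is \eqref{eq:fixed}.

Every support gradient has $\ip{\bar W_l}{A_l}=f(\bar\theta)>0$, so $A_l$ has rank exactly one. For regular $\phi$ it follows that $\bar\phi(A_l)=\{A_l/\|A_l\|\}$. Taking the inner product of \eqref{eq:fixed} with $\bar W_l$ shows that $c>0$. Thus $\bar W_l=\sum_i\nu_{il}A^i_l$ with $\nu_{il}\ge0$, which is the KKT condition.

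Finally, let $V$ be feasible for the last-layer problem. Then $\ip V{A^i_L}\ge f(\bar\theta)$ for each $i$. So $\ip V{\bar W_L}\ge f(\bar\theta)\sum_i\nu_{iL}=\|\bar W_L\|^2$, and $\|V\|\ge\|\bar W_L\|$.
\end{proof}

\section{Proof in Section 4.4}\label{app:exact}

\begin{proof}[Proof of Proposition~\ref{prop:exact}]
In both examples the classes are equally likely, and each is uniform on a small ball.

\textbf{Signum.} Take two classes with centres $(1,2,1)$ and $-(4,-1,-1)$. The matrix with rows $\pm(1,1,0)$ has max-norm one and margin $6$ on both centres. For small balls, the optimal margin is thus at least $5.9$.

For small $\eps$, the update at every large good step is $(e_1-e_2)(1,1,1)$ or $(e_1-e_2)(1,-1,-1)$, by \eqref{eq:buffer}. So on $\{\Lc(W_t)\to0\}$, the first column of $W_t$ has size $(1+o(1))\tau_t$ in max-norm, and the other two columns differ by $o(\tau_t)$. In any limit point of $W_t/\|W_t\|_\diamond$, the difference of the rows has the form $(a,a',a')$ with $a\le2$. Its margin is at most $\min\{a+3a',4a-2a'\}\le14a/5\le5.6$.

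\textbf{Exact Muon: the data.} Take four classes, and identify the input space with $V=\one^\perp\subset\R^4$. Let $\mathrm{Id}$ be the inclusion of $V$ in $\R^4$. Put $v=(1,1,1,-3)$ and $\hat v=v/\sqrt{12}$. For $i\le3$, put
\[
p_i=e_i-\tfrac13(e_1+e_2+e_3),\qquad u_i=e_i-e_4=p_i+v/3,\qquad x_i=3p_i+\nu v,
\]
where $0<\nu<1/16$. Class $i\le3$ has centre $x_i$, and class $4$ has centre $-v$.

Under $\mathrm{Id}$, the margin of $x_i$ against class $4$ is $2+4\nu$, and all other margins of the centres are at least $3$. The matrix $\sum_iu_ix_i^\top=3\sum_ip_ip_i^\top+\nu vv^\top$ is positive definite on $V$, with trace $3(2+4\nu)$. So $\mathrm{Id}$ is the unique maximizer of the margin of the centres over the spectral unit ball.

For an ordering of $\{1,2,3\}$, apply Gram--Schmidt to the $u_i$ and to the $x_i$ in that order. Call $\sum_j\tilde u_j\tilde x_j^\top$ the \emph{frame} of the ordering. The linear functional
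\[
\Phi(U)=\ip{\mathrm{Id}}U-3\,\hat v^\top U\hat v
\]
vanishes at $\mathrm{Id}$. By symmetry, it takes the same value on all six frames. For the order $1,2,3$,
\[
(\tilde u_1,\tilde u_2,\tilde u_3)=\Bigl(\tfrac{(1,0,0,-1)}{\sqrt2},\tfrac{(-1,2,0,-1)}{\sqrt6},\tfrac{(-1,-1,3,-1)}{\sqrt{12}}\Bigr),\qquad
(\tilde x_1,\tilde x_2,\tilde x_3)\to\Bigl(\tfrac{(2,-1,-1,0)}{\sqrt6},\tfrac{(0,1,-1,0)}{\sqrt2},\hat v\Bigr)
\]
as $\nu\to0$. The common value therefore tends to $2/\sqrt3-2/3>0.48$. Fix $\nu$, and then a bound on the radius, so small that the following holds. Any points $\bar x_i$ of the first three balls are linearly independent, and all frames built from them have $\Phi\ge0.45$.

By uniqueness of the maximizer and compactness, we can choose the radius and $c_0$ so small that every $W$ with $\|W\|_\op=1$ and margin within $c_0$ of optimal has three properties. Its margins against class $4$ on the first three balls are at most $2.5$. All its other margins are at least $2.9$. And $\Phi(W)\le0.1$.

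\textbf{Exact Muon: the dynamics.} Suppose that $\Lc(W_t)\to0$ and the conclusion fails. Then $r_t=\|W_t\|_\op\to\infty$, and $W_t/r_t$ has the three properties for all large $t$. Expanding each gradient as $\sum_{c\ne y}\mathbb S_c(z)(e_y-e_c)x^\top$ gives
\[
M_t=\sum_{i=1}^3\omega_iu_i\bar x_i^\top+Q_t ,
\]
where $\bar x_i$ lies in the $i$-th ball and $Q_t$ collects the other class pairs. Between times $s$ and $t$, margins change by at most $\lambda(t-s)/2+O(1)$. So the coefficients in $Q_t$ sum to $O(e^{-2.9r_t})$. If the last $\ell$ batches contain every class, then each $\omega_i\ge c_\ell e^{-2.5r_t}$. At such steps $\|Q_t\|=o(\min_i\omega_i)$, and the $\omega_i$ are asymptotically proportional to the total weights of the three classes.

Apply Lemma~\ref{lem:cond} with the weights restricted to each pair of these classes. Almost surely, outside a set of steps of arbitrarily small density, the ratio of the smaller to the larger of any two $\omega_i$ is arbitrarily small.

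Consider a sequence of such steps along which, say, $\omega_2/\omega_1\to0$, $\omega_3/\omega_2\to0$ and the $\bar x_i$ converge. The smallest singular value of $M'=\sum_i\omega_iu_i\bar x_i^\top$ on $V$ is at least a constant times $\omega_3$. The polar factors of invertible square matrices $M,M'$ differ by at most $2\|M-M'\|/(\sigma_{\min}(M)+\sigma_{\min}(M'))$ \cite{li}. So $Q_t$ does not affect the limit of $\Delta_t$.

Write the singular value decomposition of $M'$ as $\sum_j\sigma_ja_jb_j^\top$. The $j$-th exterior power of $M'$, divided by $\omega_1\cdots\omega_j$, converges to the rank-one map $(u_1\wedge\dots\wedge u_j)(\bar x_1\wedge\dots\wedge\bar x_j)^\top$. Its top singular pair therefore satisfies
\[
(a_1\wedge\dots\wedge a_j)(b_1\wedge\dots\wedge b_j)^\top\to(\tilde u_1\wedge\dots\wedge\tilde u_j)(\tilde x_1\wedge\dots\wedge\tilde x_j)^\top,
\]
where the $\tilde x_j$ now come from the limits of the $\bar x_i$. Taking $j=1,2,3$ in turn gives $a_jb_j^\top\to\tilde u_j\tilde x_j^\top$. So $\Delta_t$ converges to a frame along the sequence.

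It follows that $\Phi(\Delta_t)\ge0.4$ outside a set of steps of density zero, and hence $\Phi(W_t)\ge(0.4-o(1))\tau_t$. Since $r_t\le\tau_t+O(1)$, this contradicts $\Phi(W_t/r_t)\le0.1$.
\end{proof}

\end{document}
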